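# Model-Free Learning in Finite Karma Economies: The Sharp Population Error for New Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Karma economies allocate a scarce resource through repeated auctions in non-tradable tokens. Cederle, Bolognani and Susto bounded the error of a Deep Q-Network (DQN) agent joining such an economy at equilibrium by $O(1/\sqrt{N_s}+1/N)$, for a replay buffer of size $N_s$ and $N$ agents. Their analysis needs an action gap and freezes the distribution of the incumbents. In the actual $N$-agent economy this distribution reacts to the newcomer and fluctuates at order $1/\sqrt N$. We show that, conditionally on any history of the newcomer, its next observation is nevertheless within $O(1/N)$ of the mean field law. Two guarantees follow. First, with $m$ newcomers and no action gap, DQN has error $O(1/\sqrt{N_s}+m/N)$ plus its training error, over runs of length exponential in $N$. Second, for one newcomer, every guarantee of every algorithm in the mean field model carries over with no population error for up to $N^2$ rounds. We assume that the equilibrium subsidy is not an integer and, if the population is never reset, that the equilibrium is linearly stable. Explicit economies show that neither condition can be dropped and that the population term is sharp.

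## 1 Introduction

In a Karma economy [2], agents bid tokens for a shared resource, and the winners' payments are returned to the population. Such economies are modeled as Dynamic Population Games (DPGs) [3]. At a Stationary Nash Equilibrium (SNE), an infinitesimal agent faces a fixed Markov Decision Process (MDP), whose optimal Q-function we denote by $Q^*$.

Cederle et al. [1] asked whether a new participant can learn $Q^*$ from its own experience. Their Theorem 4.1 states that DQN achieves

$$\|\hat Q-Q^*\|_\infty\le \frac{C_{DQN}}{\sqrt{N_s}}+\frac{C_{MF}}{N},\tag{1}$$

provided that $Q^*$ has an action gap $\delta>0$ and $N>2C_{MF}/\delta$. The gap excludes all mixed equilibria. More importantly, the term $1/N$ comes from a modeling step: the incumbents are held exactly at the equilibrium distribution, and the newcomer is mixed in with weight $1/N$.

A real population fluctuates at the larger scale $1/\sqrt N$. The fluctuations persist over time, and a learner's choices may become correlated with them. So the question remains: *does the rate (1) hold when $N$ agents actually bid, pay and receive karma?* We answer it with the following contributions.

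- We prove that the finite economy, seen through the learner's entire history, is an $O(1/N)$ perturbation of the equilibrium MDP (Lemma 4.1). This gives the rate $O(1/\sqrt{N_s}+m/N)$ for DQN with $m$ simultaneous newcomers, with no action gap (Theorem 4.1). In the frozen model of [1], the bound needs neither a gap, nor a population threshold, nor the two conditions we impose on the finite economy.
- We compare the law of a single learner's whole trajectory with its law in the equilibrium MDP, at a cost governed by $T/N^2$ for $T$ rounds (Theorem 4.2). For $T\le N^2$, the second term of (1) can therefore be deleted, whatever the algorithm, at the price of a controlled increase in the failure probability.
- We show that these results are sharp (Theorem 5.1). With an integer subsidy the error can be of order $1/\sqrt N$, even when the gap condition of [1] holds. At an unstable equilibrium it can be of order one.

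## 2 Related Works

**Learning in finite populations.** The closest work is [1], which takes its DQN term from Zhang et al. [4]. For general mean field games, Yardim et al. [5] analyze learning along one trajectory of the $N$-agent game and obtain a population error $O(1/\sqrt N)$. All their agents learn, a case we do not treat. They assume a globally contracting population update, which conservation of karma rules out. Yardim et al. [6] give $O(1/\sqrt N)$ equilibrium approximations, and lower bounds in which expanding dynamics amplify a binomial fluctuation. Our unstable example realizes their mechanism in a Karma economy. Berriaud et al. [7] study online learning in repeated karma auctions. The propagation of errors through target updates that we use is standard for fitted value iteration [8].

**Accuracy of mean field approximations.** Gast [9] and Gast, Latella and Massink [10] showed that expectations in smooth population models are accurate to $O(1/N)$. We borrow their second-order expansion. Their estimates are unconditional, whereas a learner requires estimates conditional on an arbitrarily long, adaptively generated history. For interacting diffusions, relative entropy bounds of order $1/N^2$ are due to Lacker [11] on a fixed horizon, and to Lacker and Le Flem [12] uniformly over time marginals. Theorem 4.2 is in this spirit, but concerns the whole path of a controlled agent. A loss to $1/\sqrt N$ at a kink of the dynamics is known for restless bandits [13].

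## 3 Preliminaries

We follow the notation of [1] and write $\|\cdot\|$ for the $\ell^1$ norm.

**Karma DPGs.** A state is $x=(u,k)\in\mathcal X=\mathcal U\times\{0,\dots,K\}$. The urgency $u$ takes finitely many values in $[0,R_{\max}]$ and follows an irreducible chain $\phi$. An agent with karma $k$ bids $a\in\{0,\dots,k\}$ against a random opponent. The higher bid wins, and ties are broken by a fair coin. The winner earns $u$ and pays its bid into a pool.

Given a state distribution $\mu$ and a policy $\pi$, let $\gamma[o|a]$ be the probability of the outcome $o\in\{\mathtt{win},\mathtt{lose}\}$. Let $\Lambda(\mu,\pi)$ be the state distribution after payments, and $\bar k(\mu)$ the mean karma. The pool is returned as an equal *subsidy* that respects the cap $K$. Set

$$g_\lambda(s)=\sum_{u,k}\lambda[u,k]\min(K,k+s),\qquad s(\lambda,\kappa)=\min\{s\ge0:g_\lambda(s)=\kappa\}.$$

The subsidy is $s=s(\Lambda(\mu,\pi),\bar k(\mu))$. Let $G_s$ be the kernel that updates the urgency by $\phi$ and, independently, adds $\lfloor s\rfloor$ or $\lfloor s\rfloor+1$ tokens, with mean $s$, truncating at $K$. This is the *pay bid to society* rule of [1], completed at the cap (Appendix A.1). The observation $y=(o,x^+)$ of an agent has law

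$$q[o,x^+|u,k,a](\mu,\pi)=\gamma[o|a]\;G_s[x^+\,|\,u,\,k-a\mathbf 1_{o=\mathtt{win}}].$$

We fix an SNE $(\mu^*,\pi^*)$ and omit the argument $\pi^*$. The population map is $\Phi(\mu)=\Lambda(\mu)G_{s(\mu)}$, and it preserves mean karma. The *equilibrium MDP* has observation law $q^*=q(\mu^*)$, discount $\alpha\in[0,1)$ and optimal Q-function $Q^*$. Being an SNE means that $\Phi(\mu^*)=\mu^*$ and that $\pi^*$ only uses maximizers of $Q^*$.

Write $s^*=s(\mu^*)$, $\bar k=\bar k(\mu^*)$ and $S=\operatorname{supp}\mu^*$. Throughout, $s^*>0$ and $\bar k<K$. This excludes only economies where nobody pays or everybody is at the cap.

Let $\mathcal X_+$ be the set of states reachable in the equilibrium MDP from the states with $k=K$. Bidding zero leads from any state to each of the latter. Hence $\mathcal X_+$ is closed and reachable from everywhere, and all other states are transient under exploration.

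**The finite economy.** There is an even number $N$ of agents, matched uniformly at random in each round. The pool is dealt out in passes, one token per pass to each agent below the cap. The last, incomplete pass serves a uniformly random subset of those agents.

The $N-m$ incumbents bid independently according to $\pi^*$. One of the $m\ge1$ newcomers is *the learner*. It has state $x_t$, bids $a_t$ and observes $Y_t=(o_t,x_{t+1})$. Its initial state is fixed, and it uses only its own history and private randomness. The other newcomers may bid as arbitrary randomized functions of the past. Let $\mu_t$ be the empirical distribution of all $N$ states. We consider two protocols for this economy, and also the model of [1].

- *Continuing.* The population is never reset. The initial configuration is fixed, the incumbents' states lie in $S$, and total karma is within $Dm$ of $N\bar k$ for a constant $D\geq 1$. We put $d_0=\|\mu_0-\mu^*\|$.
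- *Episodic.* At rounds $0,H,2H,\dots$ the incumbents' states are redrawn independently from $\mu^*$. Newcomers keep their states. We put $d_0=0$.
- *Frozen* [1]. Here $m=1$, and $Y_t$ is drawn from $q(\tilde\mu_t,\tilde\pi_t)$. This mean field may depend on the past, but $\tilde\mu_t$ and each $\tilde\pi_t[\cdot|x]$ stay within $2/N$ of their equilibrium values.

**Deep Q-Networks.** Network outputs are clipped to $[0,V_{\max}]$, where $V_{\max}=R_{\max}/(1-\alpha)$. The learner plays $T$ rounds, $\varepsilon_t$-greedily with $\varepsilon_t\ge\varepsilon_{\min}>0$. In outer iteration $j=0,\dots,J-1$, the buffer $\mathcal D_j$ consists of $N_s$ consecutive rounds at predetermined times. Buffers may overlap. The next network $Q_{j+1}$ is trained on the targets

$$u_t\mathbf 1_{o_t=\mathtt{win}}+\alpha\max_{a'}Q_j[x_{t+1},a'],\qquad t\in\mathcal D_j .$$

The *training error* $\epsilon_{\rm fit}$ is the largest difference between $Q_{j+1}[x,a]$ and the average target at $(x,a)$, over all $j$ and all pairs in $\mathcal D_j$. The learner can compute it. It is zero at a minimizer of the squared loss whenever the architecture can represent every table on the finite state-action set.

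Constants $C,c>0$, and those in $O(\cdot)$, may change from line to line. They depend only on $K,\phi,\mu^*,\pi^*,\varepsilon_{\min}$ and on $D$ or $H$.

## 4 Decentralized Learning for New Agents in a Finite Karma Economy

In the finite economy the learner does not face an MDP, because the configuration of the other agents is a hidden state. To control it, consider the perturbations that preserve support, mass and karma:

$$\mathcal V=\Big\{z\in\mathbb R^{\mathcal X}:\ z=0\text{ outside }S,\ \ \sum z[u,k]=0,\ \ \sum k\,z[u,k]=0\Big\}.$$

**Assumption 4.1.** (i) The subsidy $s^*$ is not an integer. (ii) In the continuing protocol only, the restriction of the Jacobian $A=D\Phi(\mu^*)$ to $\mathcal V$ has spectral radius less than one.

Under (i), $\Phi$ is smooth near $\mu^*$ and $A\mathcal V\subseteq\mathcal V$ (Lemma A.1). Condition (ii) is local and concerns only the policy $\pi^*$. The SNE may be mixed and need not be unique.

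Let $I_t$ indicate that the learner meets another newcomer in round $t$. We first state the key lemma, followed by the two main results. The proofs are in Appendices A.2 and A.3.

**Lemma 4.1.** *Consider the continuing or episodic protocol under Assumption 4.1. There are constants $r_0>0$ and $\rho\in(0,1)$ such that the following holds whenever $d_0\le r_0$, for all strategies of the newcomers. There is a stopping time $\tau$ with $\mathbb P(\tau\le T)\le CTe^{-cN}$ for all $T\geq1$, and on $\{\tau>t\}$,*

$$\big\|\mathbb E[\mu_t|\mathcal H_t]-\mu^*\big\|+\big\|\mathbb P(Y_t\in\cdot\,|\mathcal H_t)-q^*[\cdot|x_t,a_t]\big\|\le b_t:=C\Big(\frac mN+\rho^td_0+\sum_{i<t}\rho^{t-i}I_i\Big).$$

*Here $\mathcal H_t$ is generated by the learner's history and randomness up to the choice of $a_t$, by $I_0,\dots,I_{t-1}$, and by the events $\{\tau\le i\}$ for $i\le t$.*

For $m=1$ the last sum vanishes, so the same bound holds after every history.

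**Theorem 4.1.** *Let $\beta\in(0,1)$ and $\ell=\log\frac{2}{\beta(1-\alpha)}$. Consider the bound*

$$\max_{x\in\mathcal X_+,\,a}\big|Q_J[x,a]-Q^*[x,a]\big|\le\frac{CR_{\max}}{(1-\alpha)^2}\left(\sqrt{\frac{\ell}{N_s}}+\frac mN\right)+\frac{\alpha^JR_{\max}+\epsilon_{\rm fit}}{1-\alpha}.\tag{2}$$

*(a) In the setting of Lemma 4.1, (2) holds with probability at least $1-\beta-CTe^{-cN}$.*

*(b) In the frozen protocol, without Assumption 4.1, (2) holds with probability at least $1-\beta$.*

*(c) In the episodic protocol, without Assumption 4.1, (2) holds with probability at least $1-\beta$ after replacing $m/N$ by $m/N+1/\sqrt N$.*

No independence of the replayed samples is assumed. Once the right side of (2) is below half the smallest nonzero difference $\max_{a'}Q^*[x,a']-Q^*[x,a]$, the greedy policy is an exact best response on $\mathcal X_+$.

The next result does not refer to $\epsilon_{\rm fit}$ or to a particular algorithm. Let $\mathbb P^*$ be the law obtained by running the same learner in the equilibrium MDP.

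**Theorem 4.2.** *In the setting of Lemma 4.1, let $m=1$ and $\Delta=C(T/N^2+d_0^2)$. For every learning algorithm, and every event $\mathcal E$ determined by its randomness and its first $T$ observations,*

$$\mathbb P(\mathcal E)\le\mathbb P^*(\mathcal E)+\sqrt{\mathbb P^*(\mathcal E)\,(e^{\Delta}-1)}+CTe^{-cN}.\tag{3}$$

For example, suppose that DQN, with any architecture and optimizer, has error at most $C_{DQN}/\sqrt{N_s}$ in the equilibrium MDP except with probability $\beta$. If $T\le N^2$, the *same* error bound holds in the finite economy, except with probability

$$\beta+C\sqrt\beta\,\big(\sqrt T/N+d_0\big)+CTe^{-cN}.$$

For longer runs, suppose that the error in the equilibrium MDP exceeds $C_{DQN}\sqrt{(1+z)/N_s}$ with probability at most $e^{-z}$, for all $z\ge0$. Take $z=\Delta+2\log(1/\beta)$ in (3). With probability at least $1-2\beta-CTe^{-cN}$, the error in the finite economy is at most

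$$C\,C_{DQN}\left(\sqrt{\frac{\log(2/\beta)}{N_s}}+\sqrt{\frac T{N_s}}\,\frac1N\right).$$

## 5 Limits of Decentralized Learning in Karma Economies

We now show that the population term and both parts of Assumption 4.1 are needed. The economies are constructed in Appendix A.4.

**Theorem 5.1.** *There are Karma economies with $\alpha=0$ and $R_{\max}=1$ that have the following properties.*

*(a) For $m\le N/4$, two SNEs satisfy Assumption 4.1 and share an initial configuration of the continuing protocol with $d_0\le2m/N$. For one of them, any given algorithm has error at least $m/(4N)$ with probability at least $1/2$.*

*(b) An SNE has action gap $1/4$ and $s^*=1$. In the episodic protocol with $H=2$, $m=1$ and $N_s\ge N$, DQN with $\epsilon_{\rm fit}=0$ has error at least $c/\sqrt N$, with probability tending to one as $N\to\infty$.*

*(c) An SNE satisfies Assumption 4.1(i) but not (ii). Run the continuing protocol with $m=1$ and $\mu_0=\mu^*$, for $N$ a large multiple of $144$. If the last buffer consists of the rounds $N^2,\dots,2N^2-1$, then DQN with $\epsilon_{\rm fit}=0$ has error at least $1/48$ with probability at least $c$.*

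*Errors are measured as in (2).*

**Discussion and Limitations.** Part (b) matches Theorem 4.1(c). It also shows that (1) is false in the finite economy under the hypotheses of [1] alone. The example in (c) uses agents who are indifferent between bids, so it lies outside the gap condition of [1].

We do not analyze the nonconvex training of the network. It enters through $\epsilon_{\rm fit}$ in Theorem 4.1, or through the assumed single-agent guarantee in Theorem 4.2. The constants are not optimized and may be exponential in $H$ and $|\mathcal X|$. We have not checked Assumption 4.1 for the numerical instances of [1].

## 6 Conclusions

A finite Karma economy fluctuates at order $1/\sqrt N$, but a participant's own experience reveals too little for these fluctuations to bias its learning at that order. Under Assumption 4.1 the bias is $O(m/N)$, and a single newcomer in an economy started at equilibrium needs order $N^2$ rounds to detect it. Structural conditions that guarantee stability, and the case in which all agents learn, remain open.

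## References

[1] M. Cederle, S. Bolognani, G. A. Susto. Towards model-free learning in dynamic population games: an application to Karma economies. arXiv:2605.11042, 2026.

[2] E. Elokda, S. Bolognani, A. Censi, F. Dörfler, E. Frazzoli. A self-contained karma economy for the dynamic allocation of common resources. *Dynamic Games and Applications*, 2024.

[3] E. Elokda, S. Bolognani, A. Censi, F. Dörfler, E. Frazzoli. Dynamic population games: a tractable intersection of mean-field games and population games. *IEEE Control Systems Letters*, 2024.

[4] S. Zhang et al. On the convergence and sample complexity analysis of deep Q-networks with ε-greedy exploration. *NeurIPS*, 2023.

[5] B. Yardim, S. Cayci, M. Geist, N. He. Policy mirror ascent for efficient and independent learning in mean field games. *ICML*, 2023.

[6] B. Yardim, A. Goldman, N. He. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.

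[7] D. Berriaud, E. Elokda, D. Jalota, E. Frazzoli, M. Pavone, F. Dörfler. To spend or to gain: online learning in repeated karma auctions. *AAMAS*, 2025.

[8] R. Munos, C. Szepesvári. Finite-time bounds for fitted value iteration. *JMLR*, 2008.

[9] N. Gast. Expected values estimated via mean-field approximation are 1/N-accurate. *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

[10] N. Gast, D. Latella, M. Massink. A refined mean field approximation of synchronous discrete-time population models. *Performance Evaluation*, 2018.

[11] D. Lacker. Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probability and Mathematical Physics*, 2023.

[12] D. Lacker, L. Le Flem. Sharp uniform-in-time propagation of chaos. *Probability Theory and Related Fields*, 2023.

[13] N. Gast, B. Gaujal, C. Yan. Exponential asymptotic optimality of Whittle index policy. *Queueing Systems*, 2023.

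[14] E. Elokda, R. Wang, K. H. Johansson, A. Fontan. Flexible electric vehicle charging with karma. arXiv:2604.07246, 2026.

[15] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

## A Appendix

Appendix A.1 analyzes one round of the economy. Appendix A.2 proves Lemma 4.1, Appendix A.3 proves Theorems 4.1 and 4.2, and Appendix A.4 proves Theorem 5.1.

Throughout, $\eta=m/N$, $Z_t=\mu_t-\mu^*$ and $\kappa_0=(K+\bar k)/2$. Note that $e^{-cN}=O(1/N)=O(\eta)$. We abbreviate $q[y|x_t,a_t]$ to $q[y]$, and write $q_{\min}$ for the smallest positive entry of $q^*$.

### A.1 Karma transition probability

The kernel in [1] does not specify what happens to tokens above the cap. They cannot be discarded. In a stationary population with positive payments, the richest agents sometimes lose and are then offered a token. So the cap binds, and discarding the excess would lower the mean karma. Our rule returns the excess to the other agents, and agrees with [1] when nothing overflows. A redistribution that respects the cap and conserves karma is also used in [14].

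**Lemma A.1.** *(i) The function $s(\lambda,\kappa)$ is Lipschitz on $\{g_\lambda(0)\le\kappa\le\kappa_0\}$. Hence $q(\mu,\pi)$ and $\Phi(\mu)$ are Lipschitz on $\{\bar k(\mu)\le\kappa_0\}$.*

*(ii) Let $s^*\notin\mathbb Z$ and $n=\lfloor s^*\rfloor$. Then $s$, $q$ and $\Phi$ are smooth near the equilibrium. An incumbent in $S$ stays in $S$ after any round whose subsidy lies in $(n,n+1)$. Moreover, $A\mathcal V\subseteq\mathcal V$.*

*Proof.* (i) Let $s_i=s(\lambda_i,\kappa_i)$, with $s_1<s_2$. For almost every $s<s_2$,

$$g_{\lambda_2}'(s)=\lambda_2\{k+s<K\}\ge1-g_{\lambda_2}(s)/K\ge1-\kappa_0/K.$$

Therefore

$$(1-\kappa_0/K)(s_2-s_1)\le\kappa_2-g_{\lambda_2}(s_1)\le|\kappa_2-\kappa_1|+K\|\lambda_2-\lambda_1\|.$$

The second claim follows because $\gamma$ and $\Lambda$ are polynomials and $G_s$ is Lipschitz in $s$.

(ii) Near the equilibrium,

$$s(\lambda,\kappa)=n+\frac{\kappa-g_\lambda(n)}{g_\lambda(n+1)-g_\lambda(n)},$$

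with a positive denominator, and $G_s$ is affine on $[n,n+1]$. This gives smoothness.

A bid used by $\pi^*$ at a state of $S$ is tied with positive probability at equilibrium. So both outcomes, and both grants $n$ and $n+1$, have positive probability. Every possible successor thus lies in $\operatorname{supp}\Phi(\mu^*)=S$.

Finally, for small $z\in\mathcal V$, the distribution $\Phi(\mu^*+z)$ is supported on $S$ and has mean karma $\bar k$. Differentiating gives $A\mathcal V\subseteq\mathcal V$. ∎

Let $\mathcal F_t$ contain everything up to the start of round $t$, together with the newcomers' bids in that round. The indicator $I_t$ is independent of $\mathcal F_t$ and has mean $(m-1)/(N-1)\le\eta$. Let $\lambda_t$ be the empirical distribution after payments, and put $s_t=s(\lambda_t,\bar k(\mu_t))$. Let $\mu_t^+$ be the empirical distribution at the end of the round, before any reset.

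**Lemma A.2.** *Suppose that $\eta\le1/4$ and $\bar k(\mu_t)\le\kappa_0$. Then, for $z\ge0$,*

$$\mathbb P\big(\|\mu_t^+-\Phi(\mu_t)\|+|s_t-s(\mu_t)|>C\eta+z\ \big|\ \mathcal F_t,I_t\big)\le Ce^{-cNz^2},\tag{4}$$

$$\|\mathbb P(Y_t\in\cdot\,|\mathcal F_t)-q(\mu_t)\|\le C(\eta+N^{-1/2}).\tag{5}$$

*If $s^*\notin\mathbb Z$ and $\mu_t$ lies in a small fixed neighborhood of $\mu^*$, then for every $y$,*

$$\mathbb P(Y_t=y\,|\mathcal F_t,I_t=0)=q[y](\mu_t)+O(\eta),\tag{6}$$

$$\mathbb E[\mathbf 1_{Y_t=y}\,\mu_t^+\,|\mathcal F_t,I_t=0]=q[y](\mu_t)\,\Phi(\mu_t)+O(\eta).\tag{7}$$

*Proof.* We use the bounded differences inequality [15] in the following form. Let $F$ depend on $O(N)$ independent variables and on an independent uniform permutation of at most $N$ items. If changing one variable or swapping two items changes $F$ by $O(1/N)$, then $\mathbb P(|F-\mathbb EF|>z)\le2e^{-cNz^2}$.

*Payments.* Given $I_t=0$, the learner's opponent is a uniformly chosen incumbent. Hence

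$$\mathbb P(o_t=o\,|\mathcal F_t,I_t=0)=\gamma[o|a_t](\mu_t)+O(\eta).\tag{8}$$

Let $\mathcal F'$ add to $\mathcal F_t$ the identity and bid of the learner's opponent, and the outcome $o_t$. Given $\mathcal F'$, the other $N-2$ agents are uniformly matched. Each incumbent among them faces a bid that is independent of its own, with law within $O(\eta)$ of the bid distribution of $(\mu_t,\pi^*)$. Thus $\mathbb E[\lambda_t|\mathcal F']=\Lambda(\mu_t)+O(\eta)$.

Changing one bid or one tie-breaking coin, or swapping two agents in the matching, affects at most four agents. So $\lambda_t$ has sub-Gaussian fluctuations of scale $N^{-1/2}$ given $\mathcal F'$. In particular,

$$\|\mathbb E[\lambda_t-\Lambda(\mu_t)|\mathcal F']\|+\mathbb E\big[\|\lambda_t-\Lambda(\mu_t)\|^2\,\big|\,\mathcal F'\big]=O(\eta).\tag{9}$$

*Redistribution.* Condition also on all states after payments. There are $\lfloor s_t\rfloor$ complete passes. The last pass serves $d$ of the $e$ agents still below the cap, where $d/e=s_t-\lfloor s_t\rfloor$. Each agent therefore moves according to $G_{s_t}$, and $\mu_t^+$ has mean $\lambda_tG_{s_t}$. Bounded differences applies again, to the urgency updates and the random order of the $e$ agents. Together with Lemma A.1(i), this proves (4). Then (5) follows from (4), (8) and the Lipschitz continuity of $G_s$.

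Now condition further on $x_{t+1}$. This changes the law of the other agents only if the learner is among the $e$ agents. In that case the other $e-1$ share $d$ or $d-1$ tokens uniformly, so their probabilities of being served change by at most one in total. The conditional mean of $\mu_t^+$ is thus still $\lambda_tG_{s_t}+O(1/N)$.

Let $x'$ be the learner's state after payment, and set $\kappa=\bar k(\mu_t)$. Define

$$F_1(\lambda)=G_{s(\lambda,\kappa)}[x^+|x'],\qquad F_2(\lambda)=F_1(\lambda)\,\lambda G_{s(\lambda,\kappa)}.$$

We have shown that

$$\mathbb P(x_{t+1}=x^+|\mathcal F')=\mathbb E[F_1(\lambda_t)|\mathcal F'],\qquad \mathbb E[\mathbf 1_{x_{t+1}=x^+}\,\mu_t^+|\mathcal F']=\mathbb E[F_2(\lambda_t)|\mathcal F']+O(1/N).$$

Both functions are bounded, and smooth near $\Lambda(\mu^*)$ uniformly in $\kappa$ near $\bar k$. Their first-order Taylor remainders at $\Lambda(\mu_t)$ are therefore $O(\|\lambda-\Lambda(\mu_t)\|^2)$ on their whole domain. By (9), $\mathbb E[F_i(\lambda_t)|\mathcal F']=F_i(\Lambda(\mu_t))+O(\eta)$. Averaging with (8) gives (6) and (7). ∎

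### A.2 Complete derivation of Lemma 4.1

We may assume that $\eta\le\eta_0$, a small constant fixed below. Otherwise the lemma holds with $\tau=\infty$ and $C$ large. We work within one episode and count time from its start. The continuing protocol is a single infinite episode.

*Step 1: contracting norms.* There are a matrix $B$, a constant $\rho_0<1$, and norms $|\cdot|_t$ uniformly equivalent to $\|\cdot\|$, such that $|Bz|_{t+1}\le\rho_0|z|_t$ and

$$\Phi(\mu_t)-\mu^*=BZ_t+O(\|Z_t\|^2+\eta)\tag{10}$$

whenever $Z_t$ is small and the incumbents are in $S$.

In the episodic protocol, take $B=A$ and $|z|_t=(2\|A\|+1)^{-t}\|z\|$ for $0\le t\le H$.

In the continuing protocol, take $B=AP$, where $P$ is a projection onto $\mathcal V$. The spectral radius of $B$ is below one, so $B$ contracts some fixed norm. Karma is conserved and only newcomers can be outside $S$. Each linear functional defining $\mathcal V$ is therefore $O(\eta)$ at $Z_t$. This gives $Z_t-PZ_t=O(\eta)$, and (10) follows from Taylor's formula.

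*Step 2: the stopping time.* Fix $\rho_0<\rho_1<\rho<1$, and $\theta\in(0,1/2)$ with $\rho_1\sqrt{(1+\theta)/(1-\theta)}\le\rho$. Call the configuration at time $t$ *good* if the incumbents are in $S$ and $|Z_t|_t\le r$. Choose $r$ so small that Lemma A.2 applies at good configurations, and that at such configurations:

- $|\Phi(\mu_t)-\mu^*|_{t+1}\le\rho_1|Z_t|_t+C\eta$;
- $s(\mu_t)$ lies in a fixed compact subinterval of $(n,n+1)$;
- $|q[y](\mu_t)-q^*[y]|\le\theta q^*[y]/2$ whenever $q^*[y]>0$.

Choose $r_0$ so that $d_0\le r_0$ makes the initial configuration of the continuing protocol good. Define

$$\Omega_t=\{s_t\in(n,n+1),\ |\mu_t^+-\mu^*|_{t+1}\le r\}.$$

For small $\eta_0$, (4) gives $\mathbb P(\Omega_t^c|\mathcal F_t,I_t)\le Ce^{-cN}$ at good configurations. On $\Omega_t$ the next configuration within the episode is good, by Lemma A.1(ii). A freshly drawn configuration is good with probability at least $1-Ce^{-cN}$, by Hoeffding's inequality.

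Let $\tau$ be the first time, over all episodes, at which the configuration is not good or the preceding event $\Omega$ has failed. Then $\mathbb P(\tau\le T)\le CTe^{-cN}$.

*Step 3: one observation carries little information.* Work on $\{\tau>t\}$, and put

$$w_y=\mathbb P(Y_t=y,\ \Omega_t\,|\,\mathcal F_t,I_t=0).$$

If $q^*[y]=0$, then $w_y=0$. Indeed, the opponent's bid lies in the support of the equilibrium bid distribution, and $G_{s_t}$ has the same support as $G_{s^*}$ on $\Omega_t$. If $q^*[y]>0$, then (6) gives, after decreasing $\eta_0$,

$$w_y=q[y](\mu_t)+O(\eta),\qquad 1-\theta\le w_y/q^*[y]\le1+\theta.\tag{11}$$

Write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal H_t]$, and define

$$M_t=\mathbb E_tZ_t,\qquad v_t=\big(\mathbb E_t|Z_t|_t^2\big)^{1/2},\qquad\bar w=\mathbb E_tw_y.$$

Suppose that $I_t=0$, $Y_t=y$ and $\Omega_t$ occur, and that no reset follows. By Bayes' rule, passing from $\mathcal H_t$ to $\mathcal H_{t+1}$ reweights the law of $\mathcal F_t$-measurable variables by $w_y/\bar w$. The learner's fresh randomness is independent and has no effect. By (11), this weight is at most $(1+\theta)/(1-\theta)$, and $\bar w\ge q_{\min}/2$.

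Split $Z_{t+1}=(\Phi(\mu_t)-\mu^*)+(\mu_t^+-\Phi(\mu_t))$. The second term has conditional second moment $O(\eta)$, by (4) and the lower bound on $\bar w$. Minkowski's inequality and the choice of $\theta$ give

$$v_{t+1}\le\rho\,v_t+C\sqrt\eta.\tag{12}$$

For the mean, (6), (7), (10) and (11) give

$$M_{t+1}=\frac{\mathbb E_t[w_y(\Phi(\mu_t)-\mu^*)]}{\bar w}+O(\eta)=BM_t+\frac{\mathbb E_t[(w_y-\bar w)BZ_t]}{\bar w}+O(v_t^2+\eta).$$

By (11), $|w_y-\bar w|\le C(\|Z_t\|+v_t+\eta)$. The middle term is therefore $O(v_t^2+\eta)$ as well. In words, an observation moves the conditional mean by an amount of the order of the conditional *variance*. We obtain

$$|M_{t+1}|_{t+1}\le\rho_0|M_t|_t+C(v_t^2+\eta).\tag{13}$$

*Step 4: iteration.* Suppose that $|M_{t_0}|_{t_0}+v_{t_0}^2\le d$, and that (12) and (13) apply from $t_0$ to $t$. By (12), $v_t^2\le2\rho^{2(t-t_0)}d+C\eta$. Substituting this in (13) and using $\rho_0<\rho$ gives

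$$\|M_t\|+v_t^2\le C(\rho^{t-t_0}d+\eta).\tag{14}$$

Let $t_0\le t$ be the most recent time of one of the following kinds.

- At the start of the continuing protocol, we can take $d=Cd_0$.
- At the start of an episode, we can take $d=C\eta$. Whatever the newcomers' states, the fresh draw gives $Z_{t_0}$ mean and second moment $O(\eta)$. Conditioning on goodness changes these by $O(e^{-cN})$.
- Just after a round with $I_{t_0-1}=1$, we can take $d=r+r^2$, by goodness.

In each case (14) is at most $b_t$, for a suitable constant in $b_t$. Finally, (6), the bound $\mathbb P(I_t=1|\mathcal F_t)\le\eta$ and Taylor's formula give

$$\mathbb P(Y_t=y|\mathcal H_t)=\mathbb E_t\,q[y](\mu_t)+O(\eta)=q^*[y]+O(\|M_t\|+v_t^2+\eta).$$

This completes the proof. ∎

### A.3 Complete derivations of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Put $\eta'=\eta$ in cases (a) and (b), and $\eta'=\eta+N^{-1/2}$ in case (c). We may assume that $\eta'$ is small, since the error never exceeds $V_{\max}$. In case (a), all claims below are made on $\{\tau>T\}$, and we subtract $\mathbb P(\tau\le T)$ once at the end.

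We use one elementary inequality. Let $X_i\in[0,1]$ be adapted, with conditional means at most the predictable quantities $p_i$. Then

$$\mathbb P\Big(\sum X_i>2\sum p_i+z\Big)\le e^{-z}.\tag{15}$$

Indeed, $e^x\le1+2x$ on $[0,1]$, so $\exp\sum(X_i-2p_i)$ is a supermartingale.

*Step 1: coupling with the equilibrium MDP.* Use the filtration $\mathcal H_t$ in case (a), and the full past in cases (b) and (c). With independent auxiliary randomness, couple $Y_t$ maximally with a variable $Y_t^*$ whose conditional law is $q^*[\cdot|x_t,a_t]$. Adding the earlier auxiliary variables to the filtration does not change the conditional law of $Y_t$. Call round $t$ *corrupted* if $Y_t\ne Y_t^*$.

Fix a buffer $\mathcal D$ and $z\ge1$, and let $\Xi$ be the number of corrupted rounds in $\mathcal D$. We claim that, except with probability $2e^{-z}$,

$$\Xi\le C(N_s\eta'+z).\tag{16}$$

In case (a), apply (15) to the indicators of corruption multiplied by $\mathbf 1_{\tau>t}$. Lemma 4.1 gives $\Xi\le2\sum_{t\in\mathcal D}b_t+z$. Moreover,

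$$\sum_{t\in\mathcal D}b_t\le C\Big(N_s\eta+1+\sum_i c_iI_i\Big),\qquad c_i=(1-\rho)\sum_{t\in\mathcal D,\ t>i}\rho^{t-i}.$$

Here $c_i\le1$ and $\sum_i c_i\le N_s$. A second application of (15) proves (16).

In case (b), each round is corrupted with conditional probability $O(1/N)$, by Lemma A.1(i). So (15) applies directly.

In case (c), Lemma A.1(i), (4) and (5) show that the conditional probability of corruption and $\mathbb E[\|\mu_t^+-\mu^*\|\,|\mathcal F_t]$ are both at most $C(\|Z_t\|+\eta')$. If $\bar k(\mu_t)>\kappa_0$, these bounds are trivial because $\|Z_t\|\ge c$. Given the preceding episodes, $\|Z_t\|$ has mean $O(\eta')$ at the reset. By induction, the same holds in all $H$ rounds of the episode. Apply (15) to the fractions of corrupted rounds in the episodes that meet $\mathcal D$. This proves (16).

*Step 2: coverage.* Fix $(x,a)$ with $x\in\mathcal X_+$, and let $n(x,a)$ be its number of occurrences in $\mathcal D$. From any state, the equilibrium MDP has a path of at most $L=|\mathcal X|$ rounds that ends with the bid $a$ at $x$. In each round, the bid and $Y_t^*$ follow this path with conditional probability at least $p=\varepsilon_{\min}q_{\min}/(K+1)$. If they do, either the learner advances along the path or the round is corrupted.

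Each block of $L$ rounds therefore contains $(x,a)$ or a corrupted round with conditional probability at least $p^L$. By the Azuma–Hoeffding inequality, except with probability $e^{-z}$,

$$n(x,a)\ge p^L\lfloor N_s/L\rfloor-\sqrt{2N_sz}-\Xi.$$

Put $h(z)=\sqrt{z/N_s}+\eta'$. By (16), there is a constant $c_1>0$ such that $h(z)\le c_1$ implies $n(x,a)\ge cN_s$.

*Step 3: one target update.* Let $e_j$ be the error of $Q_j$ as measured in (2), and take $\mathcal D=\mathcal D_j$. Let $\zeta_t$ be the target computed from $Y_t^*$ and $Q^*$. By the Bellman equation, the variables $\zeta_t-Q^*[x_t,a_t]$ are martingale differences bounded by $V_{\max}$. Except with probability $2e^{-z}$, their sum over the visits to $(x,a)$ in $\mathcal D$ has absolute value at most $V_{\max}\sqrt{2N_sz}$.

At an uncorrupted visit, the next state lies in $\mathcal X_+$, so the actual target differs from $\zeta_t$ by at most $\alpha e_j$. At a corrupted visit, it differs by at most $V_{\max}$. Hence

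$$|Q_{j+1}[x,a]-Q^*[x,a]|\le\alpha e_j+\epsilon_{\rm fit}+V_{\max}\frac{\sqrt{2N_sz}+\Xi}{n(x,a)}.$$

A union bound over the pairs shows that, except with probability $C_1e^{-z}$ for a constant $C_1\ge1$,

$$e_{j+1}\le\alpha e_j+\epsilon_{\rm fit}+CV_{\max}h(z).\tag{17}$$

If $h(z)>c_1$, then (17) holds trivially for $C\ge1/c_1$.

*Step 4: summation.* In iteration $j$, take $z_j=1+\log(C_1/\beta)+2\log(J-j)$. The failure probabilities sum to at most $\beta$. Jensen's inequality for the geometric weights $(1-\alpha)\alpha^{i-1}$ gives

$$\sum_{i=1}^J\alpha^{i-1}\sqrt{z_{J-i}}\le\frac{1}{1-\alpha}\sqrt{1+\log\frac{C_1}\beta+2\log\frac1{1-\alpha}}\le\frac{C\sqrt\ell}{1-\alpha}.$$

Iterating (17) from $e_0\le V_{\max}$ proves the theorem. ∎

*Proof of Theorem 4.2.* For bounded $N$, the last term makes (3) trivial. We may therefore use the construction of Appendix A.2. Fix the learner's private randomness, so that its bids are functions of its history $h_t$. Define

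$$\tilde q_t[y|h_t]=\mathbb P(Y_t=y\,|\,h_t,\ \tau>t+1),$$

with $\tilde q_t=q^*$ if the conditioning event is null. Let $\tilde{\mathbb P}$ be the law generated by these kernels. By the chain rule,

$$\mathbb P(h_T,\tau>T)=\mathbb P(\tau>0)\prod_{t<T}\mathbb P(\tau>t+1|h_t,\tau>t)\,\tilde q_t[y_t|h_t]\le\tilde{\mathbb P}(h_T).\tag{18}$$

Each survival probability in the product is at least $1-Ce^{-cN}$. Lemma 4.1 therefore gives $\|\tilde q_t-q^*\|\le C(1/N+\rho^td_0)$ for every history. By Step 3 of its proof, $\tilde q_t$ vanishes wherever $q^*$ does. Consequently,

$$\sum_{y:\,q^*[y]>0}\frac{\tilde q_t[y|h_t]^2}{q^*[y]}\le1+\frac{\|\tilde q_t-q^*\|^2}{q_{\min}}\le\exp\big(C(N^{-2}+\rho^{2t}d_0^2)\big).$$

By successive conditioning, the density $W=d\tilde{\mathbb P}/d\mathbb P^*$ satisfies $\mathbb E^*W^2\le e^\Delta$. This remains true after averaging over the private randomness. The Cauchy–Schwarz inequality gives

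$$\tilde{\mathbb P}(\mathcal E)-\mathbb P^*(\mathcal E)=\mathbb E^*[\mathbf 1_{\mathcal E}(W-1)]\le\sqrt{\mathbb P^*(\mathcal E)(e^\Delta-1)}.$$

By (18), $\mathbb P(\mathcal E)\le\tilde{\mathbb P}(\mathcal E)+\mathbb P(\tau\le T)$, which proves (3). ∎

### A.4 Complete derivation of Theorem 5.1

With $\alpha=0$ we have $Q^*[u,k,a]=u\,\gamma[\mathtt{win}|a]$, so bidding the whole balance is always optimal. If also $\epsilon_{\rm fit}=0$, then $Q_J[x,a]$ is the average reward of $(x,a)$ in the last buffer, whenever that pair occurs there.

**(a) The population term.** Take $K=1$ and $\mathcal U=\{1\}$, with everybody bidding their balance. Karma is conserved, so every fraction $\theta\in(0,1)$ of token holders is an SNE. Its subsidy is

$$s^*=\frac{\theta-\theta^2/2}{1-\theta^2/2}\in(0,1),$$

and $\mathcal V=\{0\}$. Thus Assumption 4.1 holds. The value of the bid $1$ is $1-\theta/2$.

A configuration with $N/2$ tokens is admissible for both $\theta=1/2$ and $\theta=1/2+m/N$. The learner's observations have the same law in the two cases, while the values differ by $m/(2N)$. Every estimate is therefore at distance at least $m/(4N)$ from one of them, which proves (a).

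The bias also appears when total karma is exact. For $\theta=1/2$ and $m=1$, the learner's bid $1$ wins with probability $\frac34+\frac1{4(N-1)}$ after every history, against $\frac34$ in the equilibrium MDP. Order $N^2$ such bids detect this difference, which matches the scale in Theorem 4.2.

**(b) An integer subsidy.** Take $K=3$ and $\mathcal U=\{1\}$, with everybody bidding their balance. On $k=0,1,2,3$, set

$$\mu^*=\big(0,\tfrac12,\tfrac38,\tfrac18\big).\qquad\text{Then}\qquad\gamma[\mathtt{win}|\cdot]=\big(0,\tfrac14,\tfrac{11}{16},\tfrac{15}{16}\big),\qquad\Lambda(\mu^*)=\big(\tfrac12,\tfrac38,\tfrac{15}{128},\tfrac1{128}\big).$$

Adding one token and truncating maps $\Lambda(\mu^*)$ to $\mu^*$. So this is an SNE with $s^*=1$, action gap $1/4$, $\mathcal X_+=\{1,2,3\}$ and $Q^*[k,0]=0$.

Consider the first round of an episode, conditionally on the past. Let $e$ be the number of agents below the cap after payments, and let $U$ be $e$ minus the size of the pool. A pair of incumbents with balances $k,k'$ contributes

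$$1+\min\big(3,\min(k,k')+1\big)-k-k'$$

to $U$. These $N/2-1$ contributions are independent, identically distributed, bounded and nonconstant. They have mean zero because $s^*=1$. The learner's pair contributes $O(1)$. By the central limit theorem, $\sqrt N\le U\le N/8$ with probability at least $c$, for large $N$.

On this event, a uniformly random set of $U$ of the $e$ agents receives no token. At least $N/2-1$ incumbents have won and hold no karma, so in particular $e\ge N/2-1$. For each of these winners, the probability that it is skipped and the learner is not is at least

$$\frac Ue\cdot\frac{e-U}{e-1}\ge\frac1{2\sqrt N}.$$

Hence, with conditional probability at least $c/\sqrt N$, in the second round the learner holds positive karma, meets an opponent with none, bids zero and wins the tie.

The last buffer contains at least $N_s/2-2$ complete episodes. By a Chernoff bound, it contains at least $cN_s/\sqrt N$ such wins, with probability tending to one. For some $k\in\{1,2,3\}$ we then have $Q_J[k,0]\ge c/(3\sqrt N)$, which proves (b).

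**(c) An unstable equilibrium.** Take $K=34$, $\mathcal U=\{0,1\}$ and $\phi\equiv1/2$. Everybody bids their balance, except that agents in state $(0,17)$ bid zero. This policy is optimal against every mean field.

Let $\mathcal M_0$ be the set of distributions supported on $S=\mathcal U\times\{17,18,34\}$, with mean karma $233/9$ and $w:=\mu[0,17]\le1/5$. For $\mu\in\mathcal M_0$, a mass $(1-w^2)/2$ pays its whole balance, and everybody else keeps at least $17$ tokens. A subsidy in $(17,18)$ sends the first group to $\{17,18\}$ and the second to $34$. If $\chi$ is the resulting mass at karma $17$, conservation of karma reads

$$26+8w^2-\chi=\frac{233}9,\qquad\text{that is,}\qquad\chi=\frac19+8w^2.$$

For $w\le1/5$ we have $0<\chi<(1-w^2)/2$. So the subsidy does lie in a compact subinterval of $(17,18)$. Thus $\Phi(\mu)$ depends only on $w$, and $w$ evolves by

$$\psi(w)=\frac1{18}+4w^2.$$

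The fixed points $w=1/6$ and $w=1/12$ give two SNEs, $\mu^*$ and $\mu^\circ$, both with support $S$. The karma masses of $\mu^*$ are $(24,11,37)/72$, split equally between the two urgencies.

On $\mathcal V$, each Jacobian has rank one and nonzero eigenvalue $\psi'(w)$. This is $4/3$ at $\mu^*$ and $2/3$ at $\mu^\circ$. So $\mu^\circ$ satisfies Assumption 4.1, while $\mu^*$ satisfies only part (i). The value of bidding zero at $(1,34)$ is $w/2$, which is $1/12$ at $\mu^*$ and $1/24$ at $\mu^\circ$.

Start the finite economy at $\mu^*$, and put $w_t=\mu_t[0,17]$ and $\delta_t=1/6-w_t$. Suppose that the incumbents are in $S$ and $w_t\le1/6$. Then $\mu_t$ is within $O(1/N)$ of $\mathcal M_0$. By (4) and Lemma A.1, the incumbents stay in $S$ except with probability $Ce^{-cN}$, and

$$\mathbb P\Big(\big|\delta_{t+1}-\delta_t(\tfrac43-4\delta_t)\big|>C/N+z\ \Big|\ \mathcal F_t\Big)\le Ce^{-cNz^2}.\tag{19}$$

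Fix a small $\xi>0$, and then a large $M$. After the first round, the fraction of agents with karma $17$ is $1/3+O(N^{-1/2})$ in probability. Their urgencies are independent fair coins. By the central limit theorem, $M/\sqrt N\le\delta_1\le1/24$ with probability at least $c(M)>0$.

While $M/\sqrt N\le\delta_t\le1/12-\xi$, apply (19) with $z=\xi\delta_t$. For large $N$, it gives

$$(1+2\xi)\delta_t\le\delta_{t+1}\le\frac1{12}+\xi,$$

except with probability $Ce^{-c\xi^2N\delta_t^2}$. The probability that one of these steps fails is at most

$$\sum_{i\ge0}C\exp\big(-c\xi^2M^2(1+2\xi)^{2i}\big),$$

which is below $1/2$ for large $M$.

Hence, with probability bounded away from zero, $|w_t-1/12|\le\xi$ at some time $t=O(\log N)$, with all incumbents in $S$. For small $\xi$, one further round brings the population within the radius $r_0$ of $\mu^\circ$, except with probability $Ce^{-cN}$.

Condition on the past at that stopping time. Apply Theorem 4.1(a) to the SNE $\mu^\circ$, with $\beta=1/4$ and the last buffer as the only iteration. For large $N$, the learned value of bidding zero at $(1,34)$ is within $1/48$ of $1/24$ with conditional probability at least $1/2$. It is then at distance at least $1/48$ from its value $1/12$ at $\mu^*$, which proves (c). ∎
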